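# ROW GENERATION ON THE PERFECTLY MATCHABLE SUBGRAPH POLYTOPE CAN TAKE EXPONENTIALLY MANY ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balas and Pulleyblank described the perfectly matchable subgraph polytope of a bipartite graph by Hall inequalities, and proposed to solve linear programs over it by generating the facet-inducing ones as needed. We show that this procedure, started from the bounds and the balance equation and always adding a most violated facet, can take $2^{\Omega(N)}$ rounds on a graph with $N$ nodes. The example has no side constraints, so it is a matroid problem that the greedy algorithm solves. Its weights are integers with polynomially many bits. The bound holds however ties are broken, and whether or not slack inequalities are discarded. It extends to choosing facets by Euclidean depth.

When set covering rows are also present, as in the bus driver model that motivated the polytope, the obstruction applies to many more rules. For every $\rho\ge2$ there are instances on which every rule that adds only Hall inequalities violated by at least $1/\rho$ of the maximum takes $2^{\Omega(\sqrt{N/\log\rho})}$ rounds.

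## 1. Introduction

Let $G$ be a bipartite graph with node set $V=V_1\cup V_2$, and let $N=|V|$. Its *perfectly matchable subgraph polytope* (PMS polytope) $P$ is the convex hull of the incidence vectors of those node sets that induce a subgraph with a perfect matching. Write $x(S)=\sum_{v\in S}x_v$, and let $\Gamma(S)$ be the set of neighbors of $S$. Balas and Pulleyblank [1] proved that $P$ is the solution set of

$$0\le x_v\le 1,\qquad v\in V, \tag{1.1}$$

$$x(V_1)=x(V_2), \tag{1.2}$$

$$x(S)-x(\Gamma(S))\le0,\qquad S\subseteq V_1. \tag{1.3}$$

We call (1.3) the *Hall inequalities*. Exponentially many of them may induce facets. The paper [1] ends with the suggestion that they be generated only when needed, and leaves the procedure undeveloped.

The customary procedure is to solve the current linear program, add a most violated facet, and repeat. Such a facet can be found by a minimum cut computation, so the issue is the number of rounds. We prove two lower bounds.

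* Without side constraints, adding most violated facets can take at least $3\cdot2^n-2$ rounds on a graph with $65n+12$ nodes, for weights of polynomial bit length (Theorem 3.1). When no inequality is discarded there are at most $2^N$ rounds, so the worst case is then $2^{\Theta(N)}$.
* With set covering rows, $2^n$ rounds can be forced on $O(n^2\log\rho)$ nodes for every rule that confines itself to Hall inequalities within a factor $\rho$ of the maximum violation (Theorem 7.1). The rule may add any number of these, and may know the objective.

The first bound concerns a matroid polytope. The transversals of the family $(\{v\}\cup\Gamma(v):v\in V_2)$ are the sets $(T\cap V_1)\cup(V_2\setminus T)$ with $T$ perfectly matchable. Hence replacing $x_v$ by $1-x_v$ on $V_2$ turns $P$ into the base polytope of a transversal matroid, a standard correspondence (see [11]). Row generation can therefore be exponential on a problem that the greedy algorithm [6] solves.

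The procedure is of the type introduced by Kelley [8] and Benders [2]. The closest earlier lower bound known to us is the example in Nesterov's book [10, Section 3.3.2]. There Kelley's method is exponential in the dimension on a nonpolyhedral convex function, for an unfavorable choice among optimal solutions. Exponential examples are also known for the simplex method [9] and for Wolfe's method [5], on specially built polytopes. Those methods keep only a small working set, whereas row generation may keep everything it has found.

On the positive side, Chandrasekaran, Végh and Vempala [3] obtain polynomially many rounds for perfect matchings by a careful choice of the cuts added and retained. Zhou, Gupta and Udell [12] prove linear convergence of a Kelley-type method for a Lovász extension plus a smooth, strongly convex term. Dadush, Hojny, Huiberts and Weltge [4] point out the absence of general quantitative guarantees for the plain loop. We know of no earlier superpolynomial lower bound for it on a PMS polytope, or on any matroid base polytope. Making an algorithm simulate a binary counter is a familiar idea from pivoting lower bounds [7, 9]. Here the counter has to be built from Hall inequalities, none of which need ever be forgotten.

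Section 2 specifies the procedure. Section 3 constructs the main example, and Sections 4 and 5 follow the procedure on it. Section 6 treats two other selection rules, and Section 7 deals with covering rows.

## 2. The Procedure

Let $c$ be a vector of node weights, and let $Ax\ge\mathbf 1$ be a system of *covering rows*, where $A$ is a 0-1 matrix. This system is empty until Section 7. *Row generation* keeps a pool of Hall inequalities, initially empty. A *round* consists of two steps.

1. Find $x$ maximizing $cx$ subject to (1.1), (1.2), the covering rows and the pool. If $x\in P$, stop.
2. Optionally discard inequalities of the pool that are slack at $x$. Add one or more Hall inequalities violated by $x$.

The *violation* of $S$ at $x$ is $\Delta(S)=x(S)-x(\Gamma(S))$. We write $\Delta^*$ for its maximum over $S\subseteq V_1$.

Call $S$ *closed* if it contains every $u\in V_1$ with $\Gamma(u)\subseteq\Gamma(S)$. Call it *admissible* if it is closed and $\emptyset\ne S\ne V_1$. Closing a set does not decrease its violation, so a positive $\Delta^*$ is attained by an admissible set.

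We use Theorem 6.6 of [1] in the following form. If $G$ is connected and $\emptyset\ne S\ne V_1$, then the inequality of $S$ induces a facet exactly when $S\cup\Gamma(S)$ and its complement in $V$ both induce connected subgraphs.

**Lemma 2.1.** Suppose that some $h\in V_2$ is adjacent to all of $V_1$, and some $r\in V_1$ is adjacent to all of $V_2$. Let $x$ satisfy (1.1) and (1.2). Then a Hall inequality violated by $x$ induces a facet if and only if its set is admissible.

*Proof.* Let $S$ be admissible. The subgraph on $S\cup\Gamma(S)$ is connected through $h$. Since $S$ is closed and $S\neq V_1$, we have $r\notin S$. Every node of $V_1\setminus S$ has a neighbor outside $\Gamma(S)$, and all such neighbors are adjacent to $r$. So the complement is connected too.

Conversely, suppose that $S$ is violated and induces a facet, but is not closed. Then the complement has an isolated node $u\in V_1$, and so consists of $u$ alone. Thus $\Gamma(S)=V_2$, and (1.2) gives $\Delta(S)\le0$, a contradiction. ∎

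All our graphs satisfy the hypothesis of this lemma. We shall specify objectives lexicographically, which is justified by a standard argument.

**Lemma 2.2.** Let $g_1,\dots,g_m\in\{0,\pm1\}^V$, $K=2N(N!)^2$ and $c=\sum_iK^{m-i}g_i$. In every round, the solutions maximizing $cx$ are those maximizing $(g_1x,\dots,g_mx)$ lexicographically.

*Proof.* All constraints have coefficients in $\{0,\pm1\}$ and integer right hand sides. By Cramer's rule the coordinates of a vertex have a common denominator at most $N!$. If $g_i$ takes different values at two vertices, the difference therefore lies between $(N!)^{-2}$ and $N$. Since $K-1\ge N(N!)^2$, the first difference outweighs all later ones. The two optimal faces thus have the same vertices. ∎

## 3. A Graph That Counts

Let $n$ be a power of 2. The graph $G_n$ has $n$ *levels*, and twelve nodes belonging to no level. In the following list, capital letters denote classes of nodes with identical neighborhoods, with sizes in parentheses. Small letters denote single nodes.

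| | in $V_1$ | in $V_2$ |
|---|---|---|
| level $k$ | $A_k(4),\ B_k(17),\ C_k(2),\ D_k(6),\ F_k(7),\ R_k(6),\ r_k$ | $B'_k(17),\ J_k(2),\ a_k,\ s_k,\ f_k$ |
| no level | $H(5),\ \omega$ | $Q(4),\ h,\ q$ |

Thus $|V_1|=43n+6$ and $|V_2|=22n+6$. Put

$$K_k=\{h\}\cup\bigcup_{i<k}(B'_i\cup J_i),\qquad L_k=\{s_i:i<k\}.$$

The edges are given by the neighborhoods of the nodes of $V_1$.

| node | neighborhood |
|---|---|
| in $H$ | $\{h\}$ |
| in $A_k$ | $K_k\cup L_k\cup J_k\cup\{a_k\}$ |
| in $B_k$ | $K_k\cup B'_k$ |
| in $C_k$ | $K_k\cup L_k\cup J_k\cup\{a_k,s_k\}$ |
| in $D_k$ | $K_k\cup L_k\cup B'_k\cup\{s_k\}$ |
| in $F_k$ | $K_{k+1}\cup\{s_k,f_k\}$ |
| in $R_k\cup\{r_k\}$, $k<n$ | $h$, $Q$, and all nodes of $V_2$ in levels $1,\dots,k$ |
| in $R_n\cup\{r_n\}$ | $V_2$ |
| $\omega$ | $K_{n+1}$ |

Call the nodes of $V_2\cup H\cup\{\omega,r_1,\dots,r_n\}$ *fixed*. They will have value 1 in every round that we analyze. Write

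$$(\alpha_k,\beta_k,\gamma_k,\delta_k,\varphi_k)=(x(A_k),x(B_k),x(C_k),x(D_k),x(F_k)),$$

and let $m_k$ be the sum of $x$ over the 42 nodes of level $k$ that are not fixed. When the fixed nodes have value 1, equation (1.2) reads $\sum_km_k=21n$.

The objective is to maximize the following quantities lexicographically:

* (O1) the sum of $x$ over the fixed nodes;
* (O2) $m_1,\dots,m_n$;
* (O3) $-\sum_kx(R_k)$;
* (O4) $-\varphi_1,\dots,-\varphi_n$;
* (O5) $\alpha_n,\beta_n,\gamma_n,\ \alpha_{n-1},\beta_{n-1},\gamma_{n-1},\ \dots,\ \alpha_1,\beta_1,\gamma_1$;
* (O6) the individual coordinates, in some fixed order.

Note that (O5) goes through the levels backwards. Lemma 2.2 converts this list into an integer vector $c$ whose entries have $O(N^2\log N)$ bits. By (O6), every round has a unique optimum. If its class sums are integers, it is the 0-1 vector that uses the earliest nodes of each class. We therefore describe optima by their class sums.

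**Theorem 3.1.** Run row generation on $G_n$ and $c$, without covering rows. Suppose that every inequality added induces a facet and has maximum violation. Then there are at least $3\cdot2^n-2$ rounds, whichever such inequalities are added and whichever slack inequalities are discarded.

The proof occupies the rest of this section and the next two. Each level will be in one of six conditions. It is *full* if $m_k=42$ and *empty* if $m_k=0$. Otherwise $m_k=21$ and $x(R_k)=0$, and the level is in one of four *states*:

| state | $\alpha$ | $\beta$ | $\gamma$ | $\delta$ | $\varphi$ |
|---|---|---|---|---|---|
| 0 | 4 | 17 | 0 | 0 | 0 |
| 1 | 4 | 11 | 2 | 4 | 0 |
| 2 | 0 | 15 | 0 | 6 | 0 |
| 3 | 0 | 14 | 0 | 0 | 7 |

States 0 and 3 are the two values of a bit. A level leaves state 0 only after all later levels have reached state 3, and three inequalities then carry it to state 3. The resulting rise of $\varphi_k$ relaxes by 7 the inequalities that the later levels have just generated. Those levels return to state 0 and start again.

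We first compute violations. Let $x$ have value 1 on the fixed nodes, with each level in one of the six conditions, and let $S$ be admissible. Then $S$ is a union of classes, contains $H$, and does not contain $r_n$.

Let $p$ be the largest index with $r_p\in S$, or $p=0$ if there is none. Let $\Delta_k$ be the sum of $x$ over the nodes of $S$ in level $k$, minus the number of nodes of $\Gamma(S)$ in level $k$. Using brackets for truth values, we have

$$\Delta(S)=4[p=0]+[\omega\in S]+\sum_{k=1}^n\Delta_k. \tag{3.1}$$

For $k\le p$, the whole of level $k$ lies in $S\cup\Gamma(S)$, so $\Delta_k=m_k-21$.

Say that level $k$ is *passed* if $B'_k\cup J_k\subseteq\Gamma(S)$. If $\Gamma(S)$ meets level $k$, then it contains $K_k$. So the passed levels are $1,\dots,t$ for some $t\ge p$, and the levels after $t+1$ contribute nothing. Moreover, $\omega\in S$ exactly when $t=n$.

Consider a passed level $k>p$. Let $a,s,f\in\{0,1\}$ record whether $a_k,s_k,f_k$ lie in $\Gamma(S)$. We call the string $asf$ the *pattern* of the level, and note that $f\le s$. Since $S$ is closed, it contains $B_k$. It contains $A_k$, $C_k$ and $F_k$ exactly when $a=1$, $a=s=1$ and $f=1$, respectively. It can contain $D_k$ only if $s=1$. Hence

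$$\Delta_k\le\beta_k-19+a(\alpha_k-1)+s(\delta_k-1)+as\gamma_k+f(\varphi_k-1),$$

with equality when $\delta_k=0$.

If $S$ meets level $t+1$, call that level *short*. Since it is not passed and $S$ is closed, the part of $S$ in it is $A$, $A\cup C$, $B$ or $B\cup D$, where we omit the subscript. Its contribution is then $\alpha-3$, $\alpha+\gamma-4$, $\beta-17$ or $\beta+\delta-18$, respectively.

Substitution gives the following upper bounds on $\Delta_k$ for $k>p$. They are exact in states 0 and 3.

**Table 1.**

| | 000 | 100 | 010 | 110 | 011 | 111 | $A$ | $A\cup C$ | $B$ | $B\cup D$ |
|---|---|---|---|---|---|---|---|---|---|---|
| state 0 | −2 | 1 | −3 | 0 | −4 | −1 | 1 | 0 | 0 | −1 |
| state 1 | −8 | −5 | −5 | 0 | −6 | −1 | 1 | 2 | −6 | −3 |
| state 2 | −4 | −5 | 1 | 0 | 0 | −1 | −3 | −4 | −2 | 3 |
| state 3 | −5 | −6 | −6 | −7 | 0 | −1 | −3 | −4 | −3 | −4 |
| full | −2 | 1 | 3 | 8 | 9 | 14 | 1 | 2 | 0 | 5 |
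| empty | −19 | −20 | −20 | −21 | −21 | −22 | −3 | −4 | −17 | −18 |

Call a level $k>p$ *active* if $S$ meets $A_k\cup C_k\cup D_k$. Call it a *gain* if it is in state 0 and $\Delta_k=1$.

**Lemma 3.2.** A gain is active, and no later level is active. In particular, there is at most one gain.

*Proof.* By Table 1, a gain $k$ has $a_k\in\Gamma(S)$ and $s_k\notin\Gamma(S)$. The first fact makes it active. An active level $l>k$ would give $s_k\in L_l\subseteq\Gamma(S)$. ∎

## 4. The Opening Rounds

For $1\le k<n$, let the *prefix* $W_k$ consist of $H$ and all nodes of $V_1$ in levels $1,\dots,k$. It is admissible. Put $\Pi_k=\sum_{i\le k}(m_i-21)$ for $0\le k\le n$. When the fixed nodes have value 1, we have $\Delta(W_k)=\Pi_k$ and $\Pi_0=\Pi_n=0$.

**Lemma 4.1.** After at most $n-1$ rounds, the pool consists of exactly the inequalities of $W_1,\dots,W_{n-1}$.

*Proof.* We show by induction that, until then, the pool contains only prefixes, and their indices cut $\{1,\dots,n\}$ into intervals whose lengths are powers of 2. This holds for the empty pool.

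For such a pool, (O1) and (O2) set the fixed nodes to 1. They make the first half of each interval of length at least 2 full, and its second half empty. A level forming an interval by itself gets $m_k=21$, and (O3)–(O5) put it in state 0. Every inequality of the pool is tight, so none is discarded.

Suppose that some interval has length at least 2. Every $\Pi_k$ is a multiple of 21. The maximum $\Pi^*\ge21$ is attained exactly at the midpoints of the longest intervals. We claim that the corresponding prefixes are the only admissible sets with violation at least $\Pi^*$.

Let $S$ be admissible, with $p$ and $t$ as in Section 3. Put $t'=t+1$ if level $t+1$ is short and not empty, and $t'=t$ otherwise. Let $e$ be the number of empty levels among $p+1,\dots,t$. By Table 1 and Lemma 3.2, the levels after $p$ contribute as follows:

* a full level, at most $14=\frac23\cdot21$;
* an empty passed level, at most $-19=\frac23(-21)-5$;
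* an empty short level, at most $-3$;
* all levels in state 0 together, at most 1.

Hence (3.1) gives

$$\Delta(S)\le4[p=0]+2+\tfrac13\Pi_p+\tfrac23\Pi_{t'}-5e. \tag{4.1}$$

If $\Pi_p<\Pi^*$, this is at most $\Pi^*-7+6<\Pi^*$. Otherwise $p\ge1$ is the midpoint of a longest interval, and level $p+1$ is empty. If that level is passed, then $e\ge1$ and $\Delta(S)\le\Pi^*-3$. If it is short, then (3.1) directly gives $\Delta(S)\le\Pi^*-3$. In the remaining case $S=W_p$. This proves the claim.

Each round thus bisects one or more intervals, until all have length 1. ∎

## 5. The Counter

Let $\mathcal W$ be the set consisting of the word $3^n$ and the words

$$w=u\,\sigma\,3^{n-k},\qquad 1\le k\le n,\quad u\in\{0,3\}^{k-1},\quad\sigma\in\{0,1,2\}, \tag{5.1}$$

where $3^j$ denotes $j$ copies of the letter 3. The representation (5.1) is unique, so $|\mathcal W|=3\cdot2^n-2$. We order $\mathcal W$ lexicographically. For $n=2$ the order is

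$$00,\ 01,\ 02,\ 03,\ 13,\ 23,\ 30,\ 31,\ 32,\ 33.$$

Let $x^w$ be the point with the fixed nodes at 1 and each level $i$ in state $w_i$. We show that row generation visits these points in order.

For $w$ as in (5.1), define $S(w)$ as the union of $H$, the sets $A_i\cup B_i\cup C_i\cup D_i$ for $u_i=0$, the sets $B_i\cup D_i\cup F_i$ for $u_i=3$, and

$$\begin{cases}A_k\cup B_k\cup\{\omega\}\cup\bigcup_{l>k}(B_l\cup F_l)&\text{if }\sigma=0,\\ A_k\cup C_k&\text{if }\sigma=1,\\ B_k\cup D_k&\text{if }\sigma=2.\end{cases}$$

The levels before $k$ are passed, with pattern 110 where $u_i=0$ and pattern 011 where $u_i=3$. If $\sigma=0$, level $k$ has pattern 100 and the later levels have pattern 011. Otherwise level $k$ is short. The table of neighborhoods shows that $S(w)$ is admissible. In particular, for $\sigma=0$ the omitted classes $D_l$, $l>k$, have the neighbor $s_k\notin\Gamma(S(w))$.

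**Lemma 5.1.** For $w\ne3^n$, the set $S(w)$ is the unique admissible set of maximum violation at $x^w$. Its violation is 6 if $\sigma\in\{0,1\}$, and 7 if $\sigma=2$.

*Proof.* Formula (3.1) gives the stated violations for $S(w)$. Let $S$ be any admissible set. The levels up to $p$ contribute 0. Among the others, those in states 0 and 3 contribute at most 0 each, except for at most one gain. Level $k$ contributes at most 3. If $p\ge1$, then $\Delta(S)\le1+1+3=5$. So assume $p=0$.

Let $\sigma=0$. Then $\Delta(S)\le4+1+1=6$. Equality requires that all levels be passed, that one be a gain, and that the others contribute 0. By Table 1 these others have pattern 110 in state 0 and pattern 011 in state 3. Every level in state 0 is then active. By Lemma 3.2 the gain is the last of them, which is level $k$. This determines $\Gamma(S)$, and hence $S=S(w)$.

Now let $\sigma\in\{1,2\}$, and suppose first that level $k$ is not active. If it is passed, it contributes at most $\beta_k-19\le-4$, because $\varphi_k=0$. If it is not passed, it contributes at most 0 and $\omega\notin S$. In both cases $\Delta(S)\le5$.

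Suppose next that level $k$ is active. All levels in state 0 precede it, so there is no gain. If level $k$ is passed, Table 1 gives $\Delta(S)\le5$ for $\sigma=1$ and $\Delta(S)\le6$ for $\sigma=2$. If it is short, the bounds are 6 and 7. They are attained only if the part of $S$ in level $k$ is $A_k\cup C_k$ or $B_k\cup D_k$, respectively, and every earlier level contributes 0. Again $S=S(w)$. ∎

Consider the points for which

$$\text{the fixed nodes have value 1, and } m_i=21,\ x(R_i)=0\text{ for all }i. \tag{5.2}$$

For a word $u$ over $\{0,3\}$, put

$$\lambda_u=\sum_{i:\,u_i=0}\varphi_i+\sum_{i:\,u_i=3}(\alpha_i+\gamma_i)\ \ge0.$$

Under (5.2) we have $\alpha_i+\beta_i+\gamma_i+\delta_i+\varphi_i=21$, and the patterns 110 and 011 each account for 21 nodes of $V_2$. So the levels before $k$ contribute $-\lambda_u$ to the violation of $S(w)$. The inequality of $S(w)$ becomes

$$\alpha_k+\beta_k\le15+\lambda_u+\sum_{l>k}(\alpha_l+\gamma_l+\delta_l)\qquad(\sigma=0), \tag{5.3}$$

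$$\alpha_k+\gamma_k\le\lambda_u\qquad(\sigma=1), \tag{5.4}$$

$$\beta_k+\delta_k\le14+\lambda_u\qquad(\sigma=2). \tag{5.5}$$

**Lemma 5.2.** If $w<w'$, then $x^{w'}$ satisfies the inequality of $S(w)$.

*Proof.* States 1, 2 and 3 have $\alpha+\beta\le15$. States 2 and 3 have $\alpha+\gamma=0$. State 3 has $\beta+\delta=14$. So the inequality holds whenever $w'_k>\sigma$.

Let $i$ be the first position where the words differ. Then $i\le k$, and if $i=k$ we are done. If $i<k$, then $u_i=0$. If $w'_i\in\{1,2\}$, then $w'_k=3>\sigma$. If $w'_i=3$, then $\lambda_u\ge\varphi_i=7$. This suffices, since every state has $\alpha+\beta\le21$, $\alpha+\gamma\le6$ and $\beta+\delta\le21$. ∎

We next identify the inequalities that force $x^w$ to be optimal. For a position $i$, let $u(i)$ be the word $w_1\cdots w_{i-1}$ with any letter 1 or 2 replaced by 0. The *supporting words* of $w$ are the words $u(i)\,\tau\,3^{n-i}$ with

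$$\tau=0\ \text{ if }w_i=1,\qquad\tau\in\{0,1\}\ \text{ if }w_i=2,\qquad\tau\in\{1,2\}\ \text{ if }w_i=3.$$

They all belong to $\mathcal W$ and precede $w$.

**Lemma 5.3.** If $z$ supports $w$ and $z<w'\le w$, then the inequality of $S(z)$ is tight at $x^{w'}$.

*Proof.* Let $z=u(i)\,\tau\,3^{n-i}$. If $w$ begins with $u(i)$, then so does $w'$, and $\tau<w'_i\le w_i$.

Otherwise $w=u\,\sigma\,3^{n-k}$ with $\sigma\in\{1,2\}$ and $k<i$. Then $w_i=3$ and $u(i)=u\,0\,3^{i-k-1}$. Either $w'$ begins with $u(i)$, or it is one of $u\,1\,3^{n-k}$ and $u\,2\,3^{n-k}$.

In every case $\lambda_{u(i)}=0$ at $x^{w'}$, and $\tau<w'_i\le w_i$. For $\tau=1$ or $\tau=2$ this gives equality in (5.4) or (5.5). For $\tau=0$ we have $w'_i\in\{1,2\}$, and all later letters are 3. So (5.3) holds with equality. ∎

**Lemma 5.4.** Suppose that the pool consists of all the prefixes and of sets $S(z)$ with $z<w$, including those of all supporting words of $w$. Then the optimum is $x^w$.

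*Proof.* By Lemma 5.2, $x^w$ is feasible. We go through the objectives in order. At each one we show that no feasible point agreeing with $x^w$ on the earlier objectives does better than $x^w$.

Objective (O1) sets the fixed nodes to 1. The prefixes and (1.2) then make $m_i=21$ best possible, successively for $i=1,\dots,n$. Objective (O3) gives $x(R_i)=0$. So the optimum satisfies (5.2).

For (O4), we show by induction on $i$ that $\varphi_i=0$ if $w_i\ne3$, and that $\varphi_i=7$ and $\alpha_i=\gamma_i=0$ if $w_i=3$. The first case is clear. In the second, the induction hypothesis gives $\lambda_{u(i)}=0$. The supporting inequalities (5.4) and (5.5) then give $\alpha_i=\gamma_i=0$ and $\beta_i+\delta_i\le14$. Hence $\varphi_i\ge7$, as required.

Now $\lambda_{u(i)}=0$ for all $i$. For (O5), take the levels in the order $n,\dots,1$.

* If $w_i=3$, then $\alpha_i=\gamma_i=0$ and $\beta_i+\delta_i=14$. The best choice is $\beta_i=14$.
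* If $w_i=0$, then $\alpha_i=4$ and $\beta_i=17$ are at their upper bounds, and exhaust the total of 21.
* If $w_i=1$, all later levels are already known to be in state 3. So (5.3) gives $\alpha_i+\beta_i\le15$. The best choice is $\alpha_i=4$, $\beta_i=11$, $\gamma_i=2$, leaving $\delta_i=4$.
* If $w_i=2$, the same bound holds, and (5.4) gives $\alpha_i=\gamma_i=0$. The best choice is $\beta_i=15$, leaving $\delta_i=6$.

In each case level $i$ is in state $w_i$. ∎

*Proof of Theorem 3.1.* By Lemma 4.1 the pool comes to consist of all the prefixes. We prove by induction that the following rounds have the optima $x^w$, $w\in\mathcal W$, in order.

Suppose that this holds for all words before $w$. By Lemmas 2.1 and 5.1, the round with optimum $x^z$ added exactly the inequality of $S(z)$. The prefixes were tight in all these rounds, so they are still in the pool. By Lemma 5.3, so are the inequalities of the supporting words of $w$. Lemma 5.4 shows that the next optimum is $x^w$.

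Hence there are at least $|\mathcal W|=3\cdot2^n-2$ rounds. ∎

We add two remarks.

First, the long run owes nothing to fractional points or to ties. Every optimum in Sections 4 and 5 is unique and is a 0-1 vector. In Lemma 5.1 the most violated facet is unique as well, and every other facet has at most $6/7$ of its violation.

Second, large weights cannot be avoided in a run of this kind. The objective takes distinct integer values at its exponentially many optima.

## 6. Two Other Selection Rules

In practice one often adds many inequalities per round. One also often ranks them by *Euclidean depth*, the distance from $x$ to the bounding hyperplane. For a Hall inequality this is $\Delta(S)/\sqrt{\nu(S)}$, where $\nu(S)=|S|+|\Gamma(S)|$.

**Corollary 6.1.** Let $n$ be a power of 2. For each of the following rules there is an instance with $O(n)$ nodes, no covering rows and weights of polynomial bit length, on which row generation takes at least $3\cdot2^n-2$ rounds:

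(a) add the $\kappa$ most violated facets, for any $1\le\kappa\le2^n$;

(b) add one or more violated facets of maximum Euclidean depth.

*Proof.* In both parts we enlarge $G_n$ and declare the new nodes fixed.

(a) Add nodes $u_i\in V_1$ and $v_i\in V_2$ for $i=1,\dots,n$. Join $u_i$ to $h$ and $v_i$, and join $v_i$ to $R_n\cup\{r_n\}$. The admissible sets are now the old ones, each enlarged by an arbitrary subset of the $u_i$. When the fixed nodes have value 1, the $2^n$ versions of a set give the same inequality. So the $\kappa$ most violated facets all have maximum violation, and the proof of Theorem 3.1 applies.

(b) Let $N_0=65n+12$ and $M=22N_0$. Add $M$ nodes to $H$, and add $M$ copies of $h$, each adjacent to all of $V_1$. The admissible sets correspond to the old ones and have the same violations, and $2M\le\nu(S)\le2M+N_0$. We show that, in the rounds analyzed in Lemmas 4.1 and 5.1, every deepest facet has maximum violation.

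Let $S$ be admissible and violated, with $g=\Delta^*-\Delta(S)\ge1$. It is enough to find an admissible $W$ with $\Delta(W)=\Delta^*$ and

$$\nu(W)-\nu(S)<2Mg/\Delta^*. \tag{6.1}$$

For then $\nu(S)/\nu(W)>1-g/\Delta^*\ge(\Delta(S)/\Delta^*)^2$, so $W$ is deeper than $S$.

If $g\ge\Delta^*/42$, any such maximizer satisfies (6.1), since $N_0<2M/42$. This covers the rounds of Lemma 5.1, where $\Delta^*\le7$.

In an opening round, (4.1) gives $g\ge(\Delta^*-\Pi_p)/3-6$. If $\Pi_p\le\Delta^*/2$, then

$$g\ge\max\{1,\ \Delta^*/6-6\}\ge\Delta^*/42.$$

Otherwise $p\ge1$ lies in a longest interval, at some distance $d$ from its midpoint, and $g\ge\max\{1,7d-6\}\ge d$. Let $W$ be the prefix at that midpoint. Since $S\supseteq W_p$, we have $\nu(W)-\nu(S)\le65d\le65g$. This implies (6.1), because $\Delta^*\le21n/2$. ∎

## 7. Covering Rows and Approximate Separation

The linear relaxation of the bus driver model in [1] minimizes a cost over $P$, subject to covering rows. In this setting the lower bound survives any prescribed tolerance in the choice of inequality.

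**Theorem 7.1.** Let $n\ge2$ and $\rho\ge2$. There is an instance with $O(n^2\log\rho)$ nodes and covering rows, at most three ones in each covering row, and nonnegative integer costs of bit length polynomial in the number of nodes, with the following property. If row generation discards nothing and adds only Hall inequalities with $\Delta(S)\ge\Delta^*/\rho$, then it takes exactly $2^n$ rounds.

*Proof.* Let $b=\lfloor\log_2\rho\rfloor+1$, and let $\varepsilon_j=2^{-b(n-j)}$.

*The graph.* The part $V_2$ consists of $u'_1,\dots,u'_n$, of $v'_1,\dots,v'_{n-1}$, and of a set $Z$ of auxiliary nodes. The part $V_1$ consists of $u_1,\dots,u_n$, of $v_1,\dots,v_{n-1}$, and of a set $U$ of $|V_2|$ nodes adjacent to all of $V_2$. Put

$$\Gamma(u_j)=\{u'_1,\dots,u'_j\},\qquad\Gamma(v_i)=\{u'_1,\dots,u'_{i+1},v'_i\}.$$

The admissible sets are

$$S_{j,I}=\{u_1,\dots,u_j\}\cup\{v_i:i\in I\},\qquad1\le j\le n,\quad I\subseteq\{1,\dots,j-1\}.$$

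*The covering rows.* Among the variables of $Z$ are $y_1,\dots,y_n$ and $\bar y_1,\dots,\bar y_n$. Put $y_0=0$. We design the rows so that, when all are tight, $y$ is free in $[0,1]^n$, $\bar y_i=1-y_i$, and

$$x_{u_j}=\frac12+\frac{\varepsilon_jy_j}4,\quad x_{u'_j}=\frac12+\frac{(1+\varepsilon_{j-1})y_{j-1}}4,\quad x_{v_i}=\frac{1+y_i}2,\quad x_{v'_i}=\frac34. \tag{7.1}$$

This is done by the usual simulation of arithmetic, with new variables for each operation.

* A complement $\zeta=1-\xi$ is expressed by $\xi+\zeta=1$.
* A sum $\zeta=\xi+\eta$ of two distinct variables, known to be at most 1, is expressed by $\xi+\eta+\bar\zeta=1$ and $\bar\zeta+\zeta=1$.
* A half $\zeta=\xi/2$ is expressed by $\xi+\bar\xi=1$, $\bar\xi+\zeta+\zeta'=1$, $\zeta+\bar\zeta=1$ and $\zeta'+\bar\zeta=1$.

The constant 1 is available as $y_1+\bar y_1$. The values (7.1) take $O(bn^2)$ operations, and every variable stays in $[0,1]$ for all $y\in[0,1]^n$. The variables other than those in (7.1) form $Z$. The covering rows are these equations with $=$ replaced by $\ge$.

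Under (7.1), a telescoping sum gives

$$4\Delta(S_{j,I})=\varepsilon_jy_j-\sum_{i\in I}(1-y_i)-\sum_{i<j,\ i\notin I}y_i. \tag{7.2}$$

In particular, no admissible set has violation above $1/4$. Apply this to $V_1\setminus U$, and note that $x(Z)\ge1$. It follows that $x(V_1\setminus U)\le x(V_2)$, so for every $y$ the variables of $U$ can be chosen to satisfy (1.2).

Only admissible sets can be violated. A set meeting $U$ has neighborhood $V_2$ and is not violated. Any other set that is not closed omits a node of value at least $1/2$ from its closure.

*The costs.* Minimize lexicographically the left hand sides of the covering rows, and then $\bar y_1,\dots,\bar y_n$. Lemma 2.2 turns this into a nonnegative integer cost vector. The choice $y=0$ satisfies every Hall inequality with all covering rows tight. So in every round all covering rows are tight, and $y$ is lexicographically as large as the pool permits.

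*The run.* Let $y\in\{0,1\}^n$. By (7.2), $S_{j,I}$ is violated exactly when $y_j=1$ and $I=\{i<j:y_i=1\}$, and its violation is then $\varepsilon_j/4$. Since $\varepsilon_{j+1}/\varepsilon_j>\rho$, only the set belonging to the last 1 of $y$ may be added. Call it $T(y)$.

Suppose that the pool consists of the sets $T(y')$ for all 0-1 vectors $y'$ lexicographically greater than $y$. Fix $j$, and let $I=\{i<j:y_i=1\}$. The set $S_{j,I}$ equals $T(y_1,\dots,y_{j-1},1,0,\dots,0)$, so it is in the pool exactly when $y_j=0$. When it is present, it forces coordinate $j$ to be 0 at every point that agrees with $y$ before position $j$. Also, none of the sets violated by $y$ is in the pool. Hence $y$ is the lexicographic maximum.

By induction, the rounds visit all 0-1 vectors $y$ in decreasing order, and stop at $y=0$. ∎

In particular, Theorem 7.1 covers every rule that maximizes $\Delta(S)/\mu(S)$, where the normalizing factors $\mu(S)$ lie between 1 and a fixed power of $N$. Taking $\rho$ to be a suitable power of $n$ gives $2^{\Omega(\sqrt{N/\log N})}$ rounds for all such rules.

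Finally, for large $\rho$ and generic weights, the covering rows cannot be dispensed with.

**Proposition 7.2.** Suppose that there are no covering rows, and that $c$ takes distinct values on distinct 0-1 vectors. Then Hall inequalities with $\Delta(S)\ge\Delta^*/|V_1|$ can be chosen, one per round, so that row generation stops within $|V_1|+1$ rounds.

*Proof.* By [1, Section 3], the dual of the problem of maximizing $cx$ over (1.1)–(1.3) has an optimal solution whose positive Hall multipliers belong to a nested family of nonempty sets. This family has at most $|V_1|$ members. In each round add a violated member, and discard nothing.

After the columns of $V_2$ are negated, the pool and (1.2) form the incidence matrix of a chain, which is totally unimodular. So every optimum $x$ is a 0-1 vector, and a violated member has $\Delta(S)\ge1\ge\Delta^*/|V_1|$.

When no member is violated, duality shows that $cx$ equals the maximum over $P$. That maximum is attained at a 0-1 vector of $P$, which must be $x$ itself. ∎

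This choice uses an optimal dual solution, so it is not a practical rule. It shows that, without side constraints and for generic weights, a tolerance of $|V_1|$ leaves room for a short run. We do not know whether some constant tolerance always does.
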